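\documentclass[reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\usepackage[a4paper,top=3cm,bottom=3cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{prpstn}[thrm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A short proof of the convergence of mini-batch descent in semiflows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dom\'inguez Corella and Hern\'andez showed that a gradient flow whose convex potential is redrawn at random every $\eps$ units of time stays close, in mean square, to the flow of the averaged potential. This paper gives a short proof of their theorem. We compare the random trajectory with its own position $\eps$ units of time earlier, and need neither a Gr\"onwall argument nor a recursion over the switching times. The same lemma yields their theorem on randomized minimizing movements, with mean-square error $O(\eps)$ and without their regularity assumptions on the limit flow. As an application, we improve the rate for locally bounded potentials from $\eps^{1/2}$ to $\eps\log(1/\eps)$.
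\end{abstract}
\maketitle

\section{Introduction}
Random sampling is a standard way of making a large computation affordable. In optimization it goes back to the stochastic approximation method of Robbins and Monro \cite{RM}. Its descendant, mini-batch gradient descent, replaces a loss function by a randomly chosen part of it at every step, and is now a basic tool of machine learning \cite{BCN}.
\smallbreak
Dom\'inguez Corella and Hern\'andez \cite{DH} studied a continuous-time version of this method for nonsmooth convex potentials on a Hilbert space. Their \textit{mini-batch descent flow} follows the gradient flow of a random batch potential for a time $\eps$, and then draws a new batch. Their main theorem bounds the mean-square distance to the flow of the full potential by $O(\eps^{1/2})$ for locally bounded batch potentials, and by $O(\eps)$ for locally Lipschitz ones. A companion theorem treats a \textit{minimizing movement scheme} with random batches, provided the limit flow is of class $C^1$. Our purpose is to prove both results more simply.
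\smallbreak
The proof in \cite{DH} compares a random trajectory with the limit flow three times. A pathwise comparison, based on Gr\"onwall's inequality, confines the trajectory to a ball. A comparison in mean is then made on each switching interval, and the resulting recursion is summed. Finally, the discrete scheme is compared with the flow through its local truncation errors, which is where the $C^1$ assumption enters.
\smallbreak
We use one comparison, Lemma \ref{key}. The pathwise one is unnecessary: the potentials are bounded below, so testing the equation with the initial datum already confines the trajectory. The recursion is also unnecessary. The position at time $s-\eps$ is independent of the batch in use at time $s$, and this gives a single differential inequality for the error on the whole time axis. For the discrete scheme, the same lemma and the completion of a square finish the proof. No truncation errors appear, so the regularity assumptions can be dropped.
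\smallbreak
Precise statements are in the next section. We first describe the related work and what we take from it.
\smallbreak
Dynamics with randomly redrawn batches were introduced for particle systems in \cite{JLL}, and used in linear-quadratic control in \cite{VZ}. A model with random waiting times was analyzed in \cite{Latz}; for later applications see \cite{AH,HZ}. Our argument keeps three ingredients of \cite{DH}: monotonicity tested against a splitting of the minimal subgradient, the energy identity, and the independence of the current batch from the past, which is already central in \cite{JLL}. Stepping back in time to decouple a state from its noise is familiar in stochastic approximation; see, e.g., \cite{DAJJ}.
\smallbreak
The treatment of the discrete scheme in \cite{DH} follows Eisenmann and Stillfjord \cite{ES}. Ours is closer to the deterministic error theory of Nochetto, Savar\'e and Verdi \cite{NSV}, which needs no extra regularity. We borrow the interpolation of squared distances from Ambrosio, Gigli and Savar\'e \cite[Chapter 4]{AGS}; Cl\'ement and Maas \cite{CM} applied it to deterministic splitting. Absorbing the noise into the quadratic term of a proximal step is standard in the study of stochastic proximal methods; see, e.g., \cite{Bianchi}.
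\smallbreak
Section \ref{sec:form} gives the setting and the statements, and Section \ref{sec:proofs} contains the complete proofs. Section \ref{sec:app} applies the argument to obtain a sharper rate and to cover other sampling rules. The Appendix has three examples on the interpretation and sharpness of the statements.

\section{Setting of the Problem and Main Results}\label{sec:form}
Let $\HH$ be a real Hilbert space, let $\phi_1,\dots,\phi_m:\HH\to\R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $\pi_1,\dots,\pi_m$ be positive numbers with sum one. We assume that $\Phi:=\sum_j\pi_j\phi_j$ is proper and that
\begin{align}\label{standing}
\inf_{\HH}\phi_j>-\infty,\qquad \dom\Phi\subset\dom\phi_j\subset\overline{\dom\Phi}\qquad\forall j\in\{1,\dots,m\}.
\end{align}
In \cite{DH}, $\phi_j$ is the average $\Phi_{\mathcal B_j}$ of the sub-loss functions in a batch $\mathcal B_j$, and \eqref{standing} follows from the standing assumption \cite[(2.3)]{DH}. The composition of the batches plays no further role.

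Write $\partial\Phi(x)^\circ$ for the element of least norm in $\partial\Phi(x)$. As in \cite{DH}, we assume the sum rule $\partial\Phi=\sum_j\pi_j\partial\phi_j$ on $\dom\partial\Phi$. For each $x\in\dom\partial\Phi$ we fix $\xi_j(x)\in\partial\phi_j(x)$ with $\sum_j\pi_j\xi_j(x)=\partial\Phi(x)^\circ$, and define the variance
\[
\Lambda(x):=\sum_{j=1}^m\pi_j\|\xi_j(x)-\partial\Phi(x)^\circ\|^2.
\]

Let $j_1,j_2,\dots$ be independent random indices with $\mathbb P(j_k=j)=\pi_j$. Given $\eps>0$, put $t_k:=k\eps$, and let $k_s$ be the integer $k$ for which $s\in[t_{k-1},t_k)$. Fix $u_0\in\dom\partial\Phi$. The gradient flow $u$ and the mini-batch descent flow $v_\eps$ are the continuous solutions of
\begin{align}
-\dot u(s)&\in\partial\Phi(u(s))\quad\text{for a.e. }s>0,& u(0)&=u_0,\label{gf}\\
-\dot v_\eps(s)&\in\partial\phi_{j_{k_s}}(v_\eps(s))\quad\text{for a.e. }s>0,& v_\eps(0)&=u_0,\label{mb}
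\end{align}
with $u$ locally absolutely continuous, and $v_\eps$ locally absolutely continuous on each interval $(t_{k-1},t_k)$.

\subsection{Convergence}
A potential is called \textit{locally bounded} (\textit{locally Lipschitz}) in its effective domain if it is bounded (Lipschitz) on every bounded subset of that domain. This is the sense in which these terms are used in the proof of \cite[Lemma 3.6]{DH}. The following statement contains Theorems 2.3 and 2.4 of \cite{DH}.

\begin{thrm}\label{main}
Suppose that $\Lambda\circ u$ is locally integrable on $[0,+\infty)$ and that every $\phi_j$ is locally bounded in its effective domain. Then
\begin{align}\label{error}
\E\|v_\eps(t)-u(t)\|^2\le2\eps\Big(\int_0^t\E\|\dot v_\eps(s)\|^2\,ds\Big)^{\frac12}\Big(\int_0^t\Lambda(u(s))\,ds\Big)^{\frac12}\qquad\forall t\ge0,\ \eps>0.
\end{align}
Moreover, for each $T>0$ there is a constant $c_T$ such that the following hold for all $\eps>0$ and all realizations of the indices.
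\begin{itemize}
\item[(i)] We have
\[
\int_0^T\|\dot v_\eps(s)\|^2\,ds\le c_T\lceil T/\eps\rceil\qquad\text{and}\qquad\sup_{t\in[0,T]}\E\|v_\eps(t)-u(t)\|^2\le c_T\,\eps^{\frac12}.
\]
\item[(ii)] If every $\phi_j$ is locally Lipschitz in its effective domain, then
\[
\|\dot v_\eps\|\le c_T\ \text{ a.e. in }[0,T]\qquad\text{and}\qquad\sup_{t\in[0,T]}\E\|v_\eps(t)-u(t)\|^2\le c_T\,\eps.
\]
\end{itemize}
\end{thrm}
\begin{proof}
The bounds on $\dot v_\eps$ are Lemma \ref{speed}, and \eqref{error} is Proposition \ref{delay}. Inserting the former into the latter gives the rates. In (i), use $\lceil T/\eps\rceil\le2T/\eps$ when $\eps\le T$. When $\eps>T$, the trajectory on $[0,T]$ is the same as for $\eps=T$.
\end{proof}

The velocity in \eqref{error} is measured in mean square, as in \cite[Theorem 3.7]{DH}. By (i), $\eps^{1/2}\dot v_\eps$ is bounded in $L^2(0,T;\HH)$ as $\eps$ ranges over any bounded set. The Appendix shows that the statements in \cite{DH} have to be read in this way.

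\subsection{Mini-batch minimizing movement}
Starting from $w_0:=u_0$, define
\begin{align}\label{prox}
w_k:=\argmin_{w\in\HH}\Big\{\phi_{j_k}(w)+\frac1{2\eps}\|w-w_{k-1}\|^2\Big\},\qquad w_\eps(t):=w_{k_t}.
\end{align}
We also set
\[
V(t):=\int_0^t\big(\Lambda(u(s))+\|\dot u(s)\|^2\big)\,ds.
\]
Since $u$ is Lipschitz, $V$ is finite whenever $\Lambda\circ u$ is locally integrable.

\begin{thrm}\label{mm}
Suppose that $\Lambda\circ u$ is locally integrable on $[0,+\infty)$. Then for each $T>0$ there is a constant $c_T$ such that
\[
\sup_{t\in[0,T]}\E\|w_\eps(t)-u(t)\|^2\le c_T\,\eps\qquad\forall\eps>0.
\]
\end{thrm}
\begin{proof}
This follows from Proposition \ref{discrete}.
\end{proof}

Theorem 2.5 of \cite{DH} gives convergence when $\Lambda\circ u$ is locally bounded and $u\in C^1$, and the bound $c_T(\eps^{2\alpha}+\eps^2+\eps)$ when $\dot u$ is also locally $\alpha$-H\"older continuous. Both assertions are contained in Theorem \ref{mm}.

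\section{Well-posedness and convergence}\label{sec:proofs}

\subsection{Existence and uniqueness}
The only result we quote, apart from the basic properties of subdifferentials and proximal points, is the classical existence theorem for gradient flows; see \cite[Th\'eor\`emes 3.1 and 3.2]{Brezis} or \cite[Theorems 17.2.2 and 17.2.3]{ABM}.

Let $\phi$ be proper, convex and lower semicontinuous on $\HH$, and let $x\in\overline{\dom\phi}$. There is a unique continuous $z:[0,+\infty)\to\HH$, locally absolutely continuous on $(0,+\infty)$, with $z(0)=x$ and $-\dot z\in\partial\phi(z)$ a.e. The function $\phi\circ z$ is finite and locally absolutely continuous on $(0,+\infty)$, and
\begin{align}\label{energy}
\dot z=-\partial\phi(z)^\circ,\qquad\frac d{ds}\phi(z)=-\|\dot z\|^2\qquad\text{a.e.}
\end{align}
If $x\in\dom\partial\phi$, then $z$ is Lipschitz on $[0,+\infty)$.

This gives $u$. It also gives $v_\eps$ by concatenation, because the domains of the $\phi_j$ have a common closure. On a bounded time interval there are only finitely many realizations. Thus every expectation below is a finite sum, and commutes with derivatives and integrals in time.

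\subsection{Convergence}
Let $\chi(s):=\xi_{j_{k_s}}(u(s))+\dot u(s)$ be the sampling error along the limit flow. At almost every $s$ we have $\dot u(s)=-\partial\Phi(u(s))^\circ$, and therefore
\begin{align}\label{moments}
\E\chi(s)=0,\qquad\E\|\chi(s)\|^2=\Lambda(u(s)).
\end{align}

\begin{lmm}\label{key}
Fix such a time $s$. Let $a,x,y$ be random vectors with finitely many values, such that $-a\in\partial\phi_{j_{k_s}}(y)$ and $x$ is independent of $j_{k_s}$. Then
\[
\E\langle a-\dot u(s),\,y-u(s)\rangle\le\E\langle\chi(s),\,x-y\rangle.
\]
\end{lmm}
\begin{proof}
We omit the argument $s$. Monotonicity gives $\langle a+\xi_{j_{k_s}}(u),y-u\rangle\le0$, that is,
\[
\langle a-\dot u,y-u\rangle\le\langle\chi,x-y\rangle+\langle\chi,u-x\rangle.
\]
The last term has mean zero, since $\chi$ is centered and independent of $x$.
\end{proof}

\begin{prpstn}\label{delay}
Let $t>0$. If $\Lambda\circ u\in L^1(0,t)$ and $\dot v_\eps\in L^2(0,t;\HH)$ for every realization, then the inequality in \eqref{error} holds.
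\end{prpstn}
\begin{proof}
Since $\dot v_\eps$ is integrable, $v_\eps$ is absolutely continuous on $[0,t]$. Extend it by $u_0$ to negative times. As $s-\eps<t_{k_s-1}$, the vector $v_\eps(s-\eps)$ is independent of $j_{k_s}$. Apply Lemma \ref{key} with $a=\dot v_\eps(s)$, $y=v_\eps(s)$ and $x=v_\eps(s-\eps)$. By \eqref{moments} and the Cauchy--Schwarz inequality, for a.e. $s\in(0,t)$,
\[
\frac d{ds}\E\|v_\eps(s)-u(s)\|^2\le2\,\E\langle\chi(s),v_\eps(s-\eps)-v_\eps(s)\rangle\le2\Lambda(u(s))^{\frac12}\Big(\eps\int_{s-\eps}^s\E\|\dot v_\eps(r)\|^2\,dr\Big)^{\frac12}.
\]
Integrate over $(0,t)$ and use the Cauchy--Schwarz inequality in $s$. This gives \eqref{error}, because by Fubini's theorem
\[
\int_0^t\int_{s-\eps}^s\E\|\dot v_\eps(r)\|^2\,dr\,ds\le\eps\int_0^t\E\|\dot v_\eps(r)\|^2\,dr.\qedhere
\]
\end{proof}

It remains to bound the velocity. By \eqref{standing}, the number $D:=\max_j\big(\phi_j(u_0)-\inf_\HH\phi_j\big)$ is finite. Let $\mathbb B_T$ be the closed ball with center $u_0$ and radius $\sqrt{2DT}$.

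\begin{lmm}\label{speed}
For all $T,\eps>0$ and every realization, the following hold.
\begin{itemize}
\item[(i)] If each $\phi_j$ has oscillation at most $M$ on $\mathbb B_T\cap\dom\phi_j$, then the integral of $\|\dot v_\eps\|^2$ over each set $(t_{k-1},t_k)\cap(0,T)$ is at most $M$. Hence $\int_0^T\|\dot v_\eps\|^2\le M\lceil T/\eps\rceil$.
\item[(ii)] If each $\phi_j$ is $L$-Lipschitz on $\mathbb B_T\cap\dom\phi_j$, then $\|\dot v_\eps\|\le L$ a.e. in $[0,T]$.
\end{itemize}
\end{lmm}
\begin{proof}
By \eqref{mb} and the definition of the subdifferential, for a.e. $s$ and all $y\in\HH$,
\begin{align}\label{evi}
\frac12\frac d{ds}\|v_\eps(s)-y\|^2\le\phi_{j_{k_s}}(y)-\phi_{j_{k_s}}(v_\eps(s)).
\end{align}
For $y=u_0$ the right-hand side is at most $D$. Since $v_\eps$ is continuous at the switching times, it stays in $\mathbb B_T$ up to time $T$. On $(t_{k-1},t_k)\cap(0,T)$, the identity \eqref{energy} reads $\|\dot v_\eps\|^2=-\frac d{ds}\phi_{j_k}(v_\eps)$. In case (i), the integral of the right-hand side over any compact subinterval is at most $M$. In case (ii), the right-hand side is at most $L\|\dot v_\eps\|$ a.e.
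\end{proof}

The proof of Theorem \ref{main} is now complete.

\subsection{Random minimizing movement}
Let $x_0=u_0,x_1,x_2,\dots$ be any sequence in $\HH$. For $s\in[t_{k-1},t_k]$, put
\[
\theta:=\frac{t_k-s}\eps,\qquad a:=\frac{x_k-x_{k-1}}\eps,\qquad F(s):=(1-\theta)\|x_k-u(s)\|^2+\theta\|x_{k-1}-u(s)\|^2.
\]
This is the interpolation of \cite[Chapter 4]{AGS}. The function $F$ is locally Lipschitz, with $F(0)=0$ and $F(t_k)=\|x_k-u(t_k)\|^2$. Almost everywhere in $(t_{k-1},t_k)$,
\begin{align}
F'&=\frac{\|x_k-u\|^2-\|x_{k-1}-u\|^2}\eps-2\langle\dot u,\,x_k-\eps\theta a-u\rangle\label{F1}\\
&=2\langle a-\dot u,x_k-u\rangle+2\eps\theta\langle\dot u,a\rangle-\eps\|a\|^2.\label{F2}
\end{align}

\begin{prpstn}\label{discrete}
Suppose that $\Lambda\circ u$ is locally integrable. Then, for all $\eps,T>0$ and $k\in\mathbb N$,
\begin{align}\label{grid}
\E\|w_k-u(t_k)\|^2\le\eps V(t_k),
\end{align}
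and $\E\|w_\eps(t)-u(t)\|^2\le4\eps\big(V(2T)+D\big)$ for all $t\in[0,T]$.
\end{prpstn}
\begin{proof}
Take $x_k=w_k$. The optimality condition in \eqref{prox} is $-a\in\partial\phi_{j_k}(w_k)$, and $w_{k-1}$ is independent of $j_k$. Apply Lemma \ref{key} with $y=w_k$ and $x=w_{k-1}$ to the first term of \eqref{F2}. Completing the square and using \eqref{moments}, we get
\[
\E F'\le\eps\,\E\big[2\langle\theta\dot u-\chi,a\rangle-\|a\|^2\big]\le\eps\,\E\|\theta\dot u-\chi\|^2=\eps\big(\theta^2\|\dot u\|^2+\Lambda(u)\big).
\]
Integration gives \eqref{grid}.

Now let $t\le T$ and $k=k_t$. If $\eps\le T$, then $t_k\le2T$ and $\|u(t_k)-u(t)\|^2\le\eps V(2T)$, so the second claim follows from \eqref{grid}. If $\eps>T$, then $w_\eps(t)=w_1$. Comparing $w_1$ with $u_0$ in \eqref{prox} gives $\|w_1-u_0\|^2\le2D\eps$, while $\|u(t)-u_0\|^2\le\eps V(T)$. The claim follows again.
\end{proof}

\section{Applications of the argument}\label{sec:app}
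This section goes beyond \cite{DH}, and is not needed for Theorems \ref{main} and \ref{mm}.

\subsection{A sharper rate for locally bounded potentials}
In Proposition \ref{discrete}, the noise is absorbed by the term $-\eps\|a\|^2$. For locally bounded potentials, a step of the flow produces a similar term, smaller only by a logarithmic factor.

\begin{thrm}
Suppose that $\Lambda\circ u$ is locally integrable and that every $\phi_j$ is locally bounded in its effective domain. Then for each $T>0$ there is a constant $c_T$ such that
\[
\sup_{t\in[0,T]}\E\|v_\eps(t)-u(t)\|^2\le c_T\,\eps\log(1+1/\eps)\qquad\forall\eps\in(0,1].
\]
\end{thrm}
\begin{proof}
Let $\ell:=\log(1+1/\eps)$, let $M$ be as in Lemma \ref{speed}(i), and define $F$ from the sequence $x_k:=v_\eps(t_k)$. Fix $k\ge1$ with $t_k\le T$. By \eqref{energy} and Fubini's theorem,
\[
I:=\int_{t_{k-1}}^{t_k}\big(\phi_{j_k}(v_\eps(r))-\phi_{j_k}(x_k)\big)\,dr=\int_{t_{k-1}}^{t_k}(r-t_{k-1})\|\dot v_\eps(r)\|^2\,dr.
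\]
Since $\int_0^\eps(\tau+\eps^2)^{-1}d\tau=\ell$, the Cauchy--Schwarz inequality with weight $r-t_{k-1}+\eps^2$ gives
\begin{align}\label{log}
\eps^2\|a\|^2=\|x_k-x_{k-1}\|^2\le\ell\,(I+\eps^2M).
\end{align}
For a fixed $y\in\dom\partial\Phi$, integrating \eqref{evi} over $(t_{k-1},t_k)$ yields
\[
\|x_k-y\|^2-\|x_{k-1}-y\|^2\le2\eps\big(\phi_{j_k}(y)-\phi_{j_k}(x_k)\big)-2I\le2\eps\langle\xi_{j_k}(y),y-x_k\rangle-2I.
\]
We insert this in \eqref{F1} with $y=u(s)$, and obtain
\[
F'\le2\langle\chi,u-x_{k-1}\rangle+2\eps\langle\theta\dot u-\chi,a\rangle-2I/\eps\qquad\text{a.e. in }(t_{k-1},t_k).
\]
The first term has mean zero. Hence, by \eqref{log} and \eqref{moments},
\[
\E F'\le2\eps\,\E\big[\langle\theta\dot u-\chi,a\rangle-\ell^{-1}\|a\|^2\big]+2\eps M\le\frac{\eps\ell}2\big(\|\dot u\|^2+\Lambda(u)\big)+2\eps M.
\]
Thus $\E\|x_k-u(t_k)\|^2\le\frac12\eps\ell V(T)+2\eps MT$ whenever $0\le t_k\le T$. For $t\in[t_k,t_{k+1})\cap[0,T]$ we have $\|v_\eps(t)-x_k\|^2\le\eps M$ by Lemma \ref{speed}(i), and $\|u(t)-u(t_k)\|^2\le\eps V(T)$. Since $\ell\ge\log2$, the result follows.
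\end{proof}

\subsection{Other sampling rules}
The proof of Proposition \ref{delay} uses two facts about the sampling: the index in use at time $s$ has law $\pi$, and it is independent of the indices used up to time $s-\eps$. Lemma \ref{speed}(ii) holds for any rule with finitely many switches in bounded time. Consequently, \eqref{error} and Theorem \ref{main}(ii) hold unchanged on every deterministic, locally finite grid with steps at most $\eps$.

For uniform $\pi$ they also hold under random reshuffling, where successive blocks of $m$ indices are independent uniform permutations of $\{1,\dots,m\}$. In that case the delay is $m\eps$, and $m\eps$ replaces $\eps$ on the right-hand side of \eqref{error}.

\appendix
\section{Comments on the statements}
In the following examples, $\HH=\R$, $m=2$ and $\pi_1=\pi_2=\frac12$. All the standing assumptions of Section \ref{sec:form} hold.
\medbreak
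{\bf 1. The meaning of locality:}
The velocity bounds fail if the potentials are only assumed Lipschitz near each point of their domains. Let $\phi_1(x)=1/x$ on $(0,+\infty)$ and $\phi_2(x)=x$ on $[0,+\infty)$, both equal to $+\infty$ elsewhere, and let $u_0=1$. Then $u\equiv1$ and $\Lambda\circ u\equiv1$. Put $K=\lceil1/\eps\rceil$. With positive probability, $j_1=\dots=j_K=2$ and $j_{K+1}=1$. In that event $v_\eps(s)=(3(s-t_K))^{1/3}$ on $[t_K,t_{K+1}]$, and the derivative of this function is not square integrable.
\medbreak
{\bf 2. The norm of the velocity:}
Let $\phi_1=0$, $\phi_2(x)=x^2$ and $u_0=1$, so that $u(t)=e^{-t}$. With positive probability $\dot v_\eps$ vanishes on $[0,t]$, whereas the mean-square error at $t>0$ is positive. The expectation on the right-hand side of \eqref{error} therefore cannot be omitted. Also, if $j_1=2$ and $\eps\ge T$, then $v_\eps(s)=e^{-2s}$ on $[0,T]$. So $\eps^{1/2}\dot v_\eps$ is unbounded in $L^2(0,T)$ as $\eps\to+\infty$, and the boundedness asserted in \cite[Theorem 2.3]{DH} can only concern bounded ranges of $\eps$.
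\medbreak
{\bf 3. Sharpness:}
Let $\phi_1(x)=|x-T|$, $\phi_2(x)=|x+T|$ and $u_0=0$. Then $u\equiv0$ and $\Lambda\circ u\equiv1$. As long as $t_k\le T$, the sequence $v_\eps(t_k)=w_k$ is a simple random walk with steps $\pm\eps$, so its mean square is $\eps t_k=\eps V(t_k)$. Thus equality can hold in \eqref{grid}, and the order $\eps$ in Theorems \ref{main}(ii) and \ref{mm} is optimal.

\end{document}
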